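# Monitoring causal time series without stationarity: finite-sample level and sharp delays for long-memory volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential detection of a parameter change in causal models $X_t=f_\theta(\text{past})+M_\theta(\text{past})\xi_t$. The parameters, the noise law and the values preceding the sample are unknown, and the process need not be stationary. We construct a rule whose probability of ever raising a false alarm is at most $\alpha$, for every continuous noise law. For a smooth positive noise density, and under covering, extrapolation, approximation and Lindeberg conditions, the rule is to first order as fast as any rule that knows everything except the change time $k$. Delay statements hold outside a set of times $k$ of density zero.

The main application is to parametric ARCH($\infty$) models with hyperbolic coefficients, including FIGARCH$(0,d,0)$ for every $d\in(0,1)$. Whether or not the process is stationary, a change in the lag coefficients is detected within $O(\log k)$ steps, with the optimal constant if the decay exponent is unchanged. For a change in the intercept, the optimal delay is logarithmic when a stationary solution exists. It is an explicit constant times $k^{2d}\log k$ for FIGARCH$(0,d,0)$ under a fourth-moment condition, which covers $d\le1/3$ for Gaussian noise. The same rule attains both delays.

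*Keywords:* Sequential change detection; Causal processes; Non-stationarity; FIGARCH; Detection delay; Kullback–Leibler information.

## 1 Introduction

A fitted time series model is useful only while its parameters stay the same. In the framework of Chu *et al.* [10], one checks this after each new observation, while controlling the probability that a false alarm ever occurs. Berkes *et al.* [5] treated GARCH processes in this way. Bardet and Kengne [2] treated the following class, which contains the AR($\infty$), ARCH($\infty$) and ARMA-GARCH models.

**Class $\mathcal M_T(M_\theta,f_\theta)$.** *For an i.i.d. sequence $(\xi_t)$ and all $t\in T$,*
$$X_t=f_\theta(X_{t-1},X_{t-2},\dots)+M_\theta(X_{t-1},X_{t-2},\dots)\,\xi_t .$$

The hypotheses to be tested are:

$\mathbf H_0$: the parameter equals $\theta_0$ at all times $t\ge1$;

$\mathbf H_1$: it equals $\theta_0$ up to an unknown time $k$, and $\theta_1\neq\theta_0$ afterwards.

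With $n$ historical observations and $k=O(n)$, the delay bound of [2] is $O_P(n^{1/2+\varepsilon})$. It requires a strict contraction, which gives stationarity and four moments, and memory coefficients of order $j^{-q}$ with $q>2$. Yet the stock returns analysed in [2] are reported there to be nearly integrated. This raises two questions. Can such series be monitored at a guaranteed level? How short can the delay be?

**Example 1.1 (Persistent volatility).** The FIGARCH$(0,d,0)$ model [1] is
$$X_t=\sigma_t\xi_t,\qquad \sigma_t^2=\omega+\sum_{j\ge1}\psi_j(d)X_{t-j}^2,\qquad \sum_{j\ge 1}\psi_j(d)x^j=1-(1-x)^d,$$
with $E\xi_0^2=1$. It satisfies the assumptions of [2] for no $d\in(0,1)$. A stationary solution exists for $d$ close to 1 [12], but it has infinite variance. The central limit theorem of Robinson and Zaffaroni [19] for the quasi-likelihood estimator assumes stationarity and $d>1/2$, the latter because of the unobserved past.

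Short delays are known in other settings. Logarithmic rates for changes in the mean are proved by Yu *et al.* [23] and, with stationary dependent errors, by Bastian and Kutta [3]. Lai [16] and Pergamenchtchikov and Tartakovsky [18] obtain sharp constants for dependent data with a known pre-change law. Liang *et al.* [17] allow the information to grow non-linearly, also with a known pre-change law. Bhattacharyya and Ramdas [6] give optimal distribution-free procedures for independent data. Horváth and Trapani [15] monitor possibly non-stationary random coefficient autoregressions. We know of no earlier optimal delay for integrated long-memory volatility.

We use no limit theorem for an estimator. Sign tests give confidence sets for the conditional quantiles, and the detector bets against all the models that remain. Its level is valid in finite samples (Theorem 3.1). We measure time by the conditional Kullback–Leibler information accumulated along the observed path. On this clock, and under the assumptions of Section 2, we prove matching upper and lower bounds for the delay (Theorems 3.2 and 3.3).

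Theorems 3.4 and 3.5 apply these bounds to long-memory ARCH models. One consequence is that, for Gaussian FIGARCH with $1/4<d\le1/3$ and $\varepsilon$ small, no procedure detects changes of the intercept within $k^{1/2+\varepsilon}$ steps for most $k$. In the contracting setting of [2], with a smooth positive noise density, the optimal delay is logarithmic (Corollary 3.2).

Several ingredients are borrowed. Mixing test martingales over starting times is the principle of e-detectors [21], and Saha and Ramdas [20] minimize such detectors over a composite null. Optimizing over a confidence set follows [4]. Exact sign-based confidence sets appear in [11], and scale-dependent thresholds in [9]. The lower bound adapts Lai's change of measure [16]. Lemma 4.6 adapts a concentration argument used for partition functions of disordered systems [8].

Section 2 gives the assumptions, Section 3 the procedure and the results, and Section 4 the proofs.

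## 2 Assumptions and definition of the information

### 2.1 Notation

Let $\Theta$ be a compact subset of a Euclidean space, and let $M_\theta>0$. The presample $y=(y_i)_{i\ge0}=(X_{-i})_{i\geq 0}$ is treated as an unknown parameter. If it is random and independent of $(\xi_t)_{t\ge1}$, we condition on it. The pair $\vartheta=(\theta,y)$ ranges over a known Borel set $\mathcal T\supset\Theta\times\{0\}$. Put $f^t_\vartheta=f_\theta(X_{t-1},\dots,X_1,y)$, define $M^t_\vartheta$ likewise, and let
$$e_t(\vartheta)=(X_t-f^t_\vartheta)/M^t_\vartheta .$$

The true pairs $\vartheta_0=(\theta_0,y)$ and $\vartheta_1=(\theta_1,y)$ are fixed elements of $\mathcal T$. We write $P_\infty$ for the law under $\mathbf H_0$, $P_k$ for the law under $\mathbf H_1$, and $\mathcal F_t=\sigma(X_1,\dots,X_t)$. We use the following conventions.

1. Events $A_k$ are *negligible* if $n^{-1}\sum_{n<k\le2n}P_k(A_k)\to0$. Equivalently, $P_k(A_k)\to0$ outside a set of integers of density zero.
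2. $Z_k=o_P(x_k)$ means that $\{|Z_k|>\varepsilon x_k\}$ is negligible for every $\varepsilon>0$.
3. $O^*(x)$ means $O(x(\log k)^C)$ for some $C$. The letters $c,C$ denote positive constants that may vary.
4. $|z|_*=\min(1,|z|)$, and $[x]_1$ is $x$ truncated to $[-1,1]$.

### 2.2 Assumptions on the noise and on the class of models

**Assumption G.** *The noise has distribution function $G$ and a positive $C^1$ density $g$. For some $p\in(0,2]$, $|g'(x)|/g(x)\le C(1+|x|)^{p-1}$ and $E|\xi_0|^{2p}<\infty$.*

The Gaussian, logistic, Student and Cauchy laws satisfy **G**. It implies that $g'$ is integrable, so $g$ is bounded.

After the change, $e_t(\vartheta_0)=a_t\xi_t+b_t$, where
$$a_t=M^t_{\vartheta_1}/M^t_{\vartheta_0},\qquad b_t=(f^t_{\vartheta_1}-f^t_{\vartheta_0})/M^t_{\vartheta_0}.$$
We call $z_t=(\log a_t,b_t)$ the *signal*. The same expression computed from $(\theta',0)$ and $(\theta'',0)$ is observable, and is denoted $z_t(\theta',\theta'')$. For $z=(\log a,b)$ put
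$$\ell(z,\xi)=\log\frac{g(\xi)}{a\,g(a\xi+b)},\qquad \mathcal K(z)=E\,\ell(z,\xi_0),\qquad I_k(D)=\sum_{k<t\le k+D}\mathcal K(z_t).$$
The random variable $I_k(D)$ is the information in the first $D$ observations after the change.

Let $x_u=G^{-1}(u)$. The truncated error made by taking $f^t_\vartheta+xM^t_\vartheta$ as the pre-change conditional $u$-quantile is
$$\rho^u_t(\vartheta,x)=\Big[\frac{f^t_\vartheta+xM^t_\vartheta-f^t_{\vartheta_0}}{M^t_{\vartheta_0}}-x_u\Big]_1 .$$

The procedure has two inputs.

- For each $m\geq 1$, a $2^{-m}$-net $\Theta_m$ of $\Theta$ with $\log\operatorname{Card}\Theta_m=O(m)$. When $\Theta$ is a product, we take product nets.
- For each $n\ge3$, a finite non-empty list $\mathcal V_n$ of sequences $(v_t)_{n/2<t\le n}$, where $v_t\in[-1,1]$ is a known function of $X_1,\dots,X_{t-1}$.

**Assumption E** (covering). *We have $\log\operatorname{Card}\mathcal V_k=O^*(1)$. For each dyadic $u\in(0,1)$ and each $k$, there are a non-random map $(\vartheta,x)\mapsto v\in\mathcal V_k$ and predictable variables $\varsigma_t\geq 0$ such that, with probability tending to one,*
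$$|\rho_t^u(\vartheta,x)-v_t|\le\varsigma_t\ \text{ for all }(\vartheta,x)\text{ and }k/2<t\le k,\qquad \sum_{k/2<t\le k}\varsigma_t^2=O^*(1).$$

The remaining assumptions concern a deterministic integer horizon $D_k$. We always require $\limsup_k\log D_k/\log k<1$.

**Assumption R** (extrapolation). *Fix any power of two $B\ge4$ and any $c_0>0$. Let $w_t$ be the supremum of $\max_{i}|\rho_t^{i/B}(\vartheta,x^{(i)})|$ over the tuples $(\vartheta,x^{(1)},\dots,x^{(B-1)})$ that satisfy*
$$\max_{i}\sum_{k/2<s\le k}\rho_s^{i/B}(\vartheta,x^{(i)})^2\le(\log k)^{c_0}. \tag{1}$$
*Then $\sum_{k<t\le k+D_k}w_t^2=o_P(\log k)$.*

**Assumption A** (approximation). *There are non-random $m_k=o(\log k)$ and $\theta_k',\theta_k''\in\Theta_{m_k}$ such that $\sum_{k<t\le k+D_k}|z_t-z_t(\theta_k',\theta_k'')|_*^2=o_P(\log k)$.*

**Assumption L** (Lindeberg). *For every $\varepsilon>0$,*
$$\lim_{A\to\infty}\limsup_{k}P_k\Big(\sum_{k<t\le k+D_k}\mathcal K(z_t)\mathbf 1_{\{\mathcal K(z_t)>A\}}>\varepsilon\log k\Big)=0 .$$

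Assumption **R** says that quantile curves which fit the past remain accurate on the next short window. Some condition of this kind is needed, since otherwise a model without change could imitate the break. Assumption **L** holds whenever the signals are bounded.

### 2.3 Two examples

**1. Long-memory ARCH models.** Let $f_\theta=0$ and
$$M_\theta^2(x)=\omega+\kappa\sum_{j\ge1}\psi_j(\zeta)x_j^2,\qquad\theta=(\omega,\kappa,\zeta).$$
Here $\Theta$ is a product of three compact sets, with $\omega,\kappa>0$. The set $\mathcal T$ consists of *all* pairs $(\theta,y)$ with $M_\theta(y)<\infty$.

**Assumption LM.** *The $\psi_j$ are positive and, uniformly in $\zeta,\zeta'$:*

*(a) $\psi_j(\zeta)=c(\zeta)j^{-1-d(\zeta)}(1+O(j^{-1/2}))$, where $c(\cdot)$ and $d(\cdot)$ are continuous and positive;*

*(b) $|\log\psi_j(\zeta)-\log\psi_j(\zeta')|\le C\log(j+1)\|\zeta-\zeta'\|$;*

*(c) for some $j_0$, $\|\zeta-\zeta'\|\le C\max_{j\le j_0}|\psi_j(\zeta)/\psi_1(\zeta)-\psi_j(\zeta')/\psi_1(\zeta')|$.*

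There is no restriction on $\kappa\sum_j\psi_j$, so the model may be stationary, integrated or explosive. For FIGARCH$(0,d,0)$ we have $\psi_j(d)=d\prod_{i=1}^{j-1}(i-d)/j!$ and $\psi_2/\psi_1=(1-d)/2$. Hence **LM** holds with $\zeta=d$ in any compact subinterval of $(0,1)$.

**2. Contracting models.** This is the setting of [2], without its identifiability conditions.

**Assumption C.** *The set $\Theta$ is convex, $\inf M_\theta>0$, $E\xi_0^4<\infty$, and one of the following holds for some $q>2$.*

*Case $r=1$. The functions $f_\theta,M_\theta$ are $C^1$ in $\theta$. Uniformly in $\theta$, they and their gradients are bounded at $x=0$ and satisfy $|\Psi(x)-\Psi(x')|\le C\sum_j j^{-q}|x_j-x'_j|$. At $\theta_0$ and $\theta_1$, the Lipschitz coefficients satisfy $\sum_j\alpha_j(f)+\|\xi_0\|_4\sum_j\alpha_j(M)<1$.*

*Case $r=2$. We have $f_\theta=0$, and the same holds for $M_\theta^2$ as a function of $(x_j^2)$, with $\|\xi_0\|_4^2\sum_j\alpha_j(M^2)<1$.*

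In this example $\mathcal T$ is defined by $|y_i|^r\le Y(1+i)^{q-3/2}$ for all $i$, where $Y$ is a chosen constant. By Markov's inequality, the past of the stationary solution violates this with probability $O(Y^{-2})$.

## 3 The monitoring procedure and asymptotic results

### 3.1 The monitoring procedure

**Confidence sets.** Fix $\alpha\in(0,1)$ and put $\beta_n=\log(2n^3\operatorname{Card}\mathcal V_n/\alpha)$. Let $\vartheta\in\mathcal T$ and let $F$ be a continuous distribution function. The pair $(\vartheta,F)$ *passes at time $n\ge3$* if
$$\sum_{n/2<t\le n}v_t\big(\mathbf 1_{\{F(e_t(\vartheta))\le u\}}-u\big)\le\frac1{\log n}\sum_{n/2<t\le n}v_t^2+\beta_n\log n \tag{2}$$
for all $v\in\mathcal V_n$ and all dyadic $u\in(0,1)$ with denominator at most $n$. Let $\mathcal C_t$ be the set of pairs that have passed at all times $n\le t$.

**Bets.** A *betting function* is a map $\pi:\mathbb R^2\to(0,1)^B$, where $B\ge4$ is a power of two, with $\sum_i\pi_i=1$ and $\pi_i(0)=1/B$. It must be a polynomial with rational coefficients, composed with coordinatewise truncation to $[-R,R]^2$ for some integer $R\geq 1$. There are countably many such maps. Give them positive weights $\nu(\pi)$ of sum one.

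A *bet* is $\mathfrak b=(\pi,m,\theta',\theta'')$ with $\theta',\theta''\in\Theta_m$. Its weight is $\nu(\mathfrak b)=\nu(\pi)2^{-m}(\operatorname{Card}\Theta_m)^{-2}$, and its return at time $t$ is
$$E_t(\mathfrak b)=\inf_{(\vartheta,F)\in\mathcal C_{t-1}}B\,\pi_{\,1\vee\lceil BF(e_t(\vartheta))\rceil}\big(z_t(\theta',\theta'')\big),\qquad\inf\emptyset=\infty .$$
Such infima are universally measurable, and we complete the $\sigma$-fields accordingly.

**Detector.** Let $\mu$ be the probability on $\{1,2,\dots\}$ proportional to $2^{\mathrm{val}(s)}/(s\log^3(s+1))$, where $2^{\mathrm{val}(s)}$ is the largest power of two dividing $s$. It exists because $\sum_{2^i\le s<2^{i+1}}2^{\mathrm{val}(s)}\le(i+1)2^i$. Define
$$\widehat S_t=\sum_{s<t}\sum_{\mathfrak b}\mu(s)\nu(\mathfrak b)\prod_{j=s+1}^tE_j(\mathfrak b),\qquad \tau=\inf\{t:\widehat S_t\ge2/\alpha\}.$$

### 3.2 Behaviour under the null hypothesis

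**Theorem 3.1.** *For every $\vartheta_0\in\mathcal T$ and every continuous noise law, $P_\infty(\tau<\infty)\le\alpha$.*

None of the named assumptions of Section 2 is used here, and no historical sample is needed.

### 3.3 Asymptotic behaviour under the alternative hypothesis

**Theorem 3.2.** *Assume **G**, **E**, **R** and **A**. Let $1\le N_k\le D_k$ be integers and let $\varepsilon,A>0$. Outside a negligible event, $\tau\le k+D$ for every $D\le D_k$ such that*
$$\sum_{t=k+N_k}^{k+D}\min(\mathcal K(z_t),A)\ge(1+\varepsilon)\log(k/N_k).$$

**Theorem 3.3.** *Assume **G** and **L**. Let $\tau'$ be any stopping time, which may depend on $\vartheta_0$, $\vartheta_1$ and $g$ but not on $k$. For every $\varepsilon\in(0,1)$, the event*
$$\big\{k<\tau'\le k+D_k,\ \ I_k(\tau'-k)\le(1-\varepsilon)\log(k/D_k)\big\}$$
*is negligible.*

We say that *$\tau$ attains the optimal delay $T_k$*, which may be random, if for every $\varepsilon>0$ and every such $\tau'$ the events
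$$\{\tau>k+(1+\varepsilon)T_k\}\qquad\text{and}\qquad\{k<\tau'\le k+(1-\varepsilon)T_k\}$$
are negligible.

**Corollary 3.1.** *Let $T_k\to\infty$ be deterministic, and assume **G**, **E**, **R**, **A** and **L** with $D_k=\lceil2T_k\rceil$. If $I_k(xT_k)=(x+o_P(1))\log(k/T_k)$ for each $x\in(0,2]$, then $\tau$ attains the optimal delay $T_k$.*

### 3.4 Examples

#### 3.4.1 Long-memory ARCH processes

The next two theorems concern the same rule $\tau$. It uses the lists of Lemma 4.5, which depend only on the parametric family.

**Theorem 3.4.** *Assume **G**, **LM** and $(\kappa_1,\zeta_1)\ne(\kappa_0,\zeta_0)$. Then $\{\tau>k+C\log k\}$ is negligible for some $C$. If moreover $d(\zeta_1)=d(\zeta_0)$, then $\tau$ attains the optimal delay*
$$T_k=\min\{D:I_k(D)\ge\log k\},$$
*and $T_k$ is of exact order $\log k$ outside a negligible event.*

**Theorem 3.5.** *Assume **G** and **LM**. Suppose that only the intercept changes, by $\Delta=\omega_1-\omega_0\ne0$.*

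*(i) If the model with parameter $\theta_0$ has a strictly stationary solution, then $\tau$ attains the optimal delay $(\log k)/I$, where*
$$I=E\,\mathcal K\big(-\tfrac12\log(1-\Delta/\tilde\sigma_0^2),\,0\big)\in(0,\infty).$$
*Here $\tilde\sigma_t^2$ is the squared volatility of the minimal stationary solution with parameter $\theta_1$.*

*(ii) Suppose that the true model is FIGARCH$(0,d,0)$, with $E\xi_0^2=1$, $d<1/2$ and*
$$\operatorname{Var}(\xi_0^2)\Big(\frac{\Gamma(1-2d)}{\Gamma(1-d)^2}-1\Big)<1. \tag{3}$$
*Then $\tau$ attains the optimal delay*
$$T_k=\frac{8(1-2d)\,\omega_0^2}{\mathcal J\,\Delta^2\,\Gamma(1+d)^2\,E[W_0^{-2}]}\;k^{2d}\log k .$$
*Here $\mathcal J=\int(1+xg'/g)^2g\,dx$, the process $W$ is defined in (10), and $E[W_0^{-2}]<\infty$.*

*(iii) If $E\log(\kappa_0\psi_1(\zeta_0)\xi_0^2)>0$, then $P_k(k<\tau'<\infty)\to0$ for every stopping time $\tau'$.*

Condition (3) is that of Giraitis *et al.* [14], and $W$ is the squared volatility of their stationary solution with zero intercept and mean one. For Gaussian noise, $\mathcal J=2$ and (3) holds for $d\le1/3$. Part (iii) parallels the fact that the intercept of an explosive GARCH process cannot be estimated [13].

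#### 3.4.2 Contracting causal processes

**Corollary 3.2.** *Assume **G** and **C**. Let $I$ be the mean of $\mathcal K(z_t)$ when the past has the stationary law with parameter $\theta_1$, and suppose that $I>0$. With lists depending only on the family, $\tau$ attains the optimal delay $(\log k)/I$.*

For a stationary start, Theorem 3.1 bounds the level of this rule by $\alpha+O(Y^{-2})$.

**Remark 3.1.** The results have three limitations.

1. When the exponent $d$ changes, we prove the bound $O(\log k)$ but do not verify **L**, so we do not claim the optimal constant.
2. The three cases of Theorem 3.5 are not claimed to be exhaustive.
3. The rule shows which delays are attainable. It is not computationally efficient, and its level may be below $\alpha$.

## 4 Proofs of the main results

We use two standard bounds. For a martingale $N$ started at zero,
$$P(\sup_t|N_t|\ge x)\le x'/x^2+P(\langle N\rangle_\infty>x'). \tag{4}$$
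For adapted indicators $\iota_t$ with conditional means $p_t$, bounded predictable $v_t$ and $\lambda>0$, Hoeffding's lemma gives
$$P\Big(\sum v_t(\iota_t-p_t)>\lambda\sum v_t^2+\beta/\lambda\Big)\le e^{-\beta}. \tag{5}$$

### 4.1 The general theorems

**Lemma 4.1.** *Under **G**, $\mathcal K$ is continuous and positive away from $0$, and $\mathcal K(z)=\frac12z^\top Jz+o(|z|^2)$. The matrix $J$ is positive definite and $J_{11}=\mathcal J$. On compact sets, $E\ell(z,\xi_0)^2\le C\mathcal K(z)$.*

**Proof.** For $z$ in a compact set, $|\nabla_z\ell(z,\xi)|\le C(1+|\xi|)^p$. This gives continuity and $E\ell^2\le C|z|^2$.

Let $s=\nabla_z\ell(0,\cdot)=-(1+xg'/g,\ g'/g)$ and $J=E[s(\xi_0)s(\xi_0)^\top]$. A linear relation between the components of $s$ would make $(c_1x+c_2)g(x)$ constant. This is impossible unless $c_1=c_2=0$, so $J$ is positive definite.

Since $Ee^{-\ell}=1$, we have $\mathcal K=E[e^{-\ell}-1+\ell]$, and the integrand lies between $0$ and $\ell^2(1+e^{-\ell})$. On $\{|\xi_0|\le R\}$, $\ell=z^\top s+o(|z|)$ uniformly. Under the measure $e^{-\ell}dP$, the variable $a\xi_0+b$ has density $g$. So, for small $z$, the set $\{|\xi_0|>R\}$ contributes at most $C|z|^2E[(1+|\xi_0|)^{2p};|\xi_0|>R/2]$. Letting $R\to\infty$ gives the expansion.

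For $z\ne0$, the laws of $a\xi_0+b$ and $\xi_0$ differ, so $\mathcal K(z)>0$. Hence $\mathcal K(z)\ge c|z|^2$ on compact sets. ∎

Call the intervals $(x_{(i-1)/B},x_{i/B}]$ the *cells* of order $B$. For $w\in[0,1]$ define
$$\mathcal G_\pi(z,z',w)=E\min_i\log\big(B\pi_i(z')\big).$$
The minimum is over the cells within distance $w$ of $a\xi_0+b$ if $w<1$, and over all cells if $w=1$.

**Lemma 4.2.** *Under **G**, $\mathcal K(z)\to\infty$ as $|z|\to\infty$. For all $\varepsilon,A>0$ there are a betting function $\pi$ and a constant $C$ such that, for all $z,z',w$,*
$$\mathcal G_\pi(z,z',w)\ge(1-\varepsilon)\min(\mathcal K(z),A)-C\big(|z-z'|_*^2+w^2\big).$$

**Proof.** *Large signals.* Choose a power of two $B_0$ with $\frac12\log(B_0/10)-\log2\ge A+1$. Let $r_0<1$ be less than one eighth of the length of the shortest cell of order $B_0$. At most two cells lie within $3r_0$ of any point. So there is a $C^1$ probability vector $\pi^\infty(b)$, constant for large $|b|$, with the following properties:

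- all its entries are at least $1/(2B_0)$;
- the entries of the two unbounded cells, and of the cells within $2r_0$ of $b$, are at least $1/10$.

Let $|z|\to\infty$. With probability tending to one, $a\xi_0+b$ is either within $r_0$ of $b$ or farther than $r_0$ from every bounded cell. To see this, consider subsequences along which $a\to0$, or $a\to\infty$, or $a$ is bounded and $|b|\to\infty$. Hence, for some $R$,
$$\mathcal G_{\pi^\infty}(z,z,w)\ge A+1\qquad(|z|\ge R,\ w\le r_0). \tag{6}$$
This remains true when $\pi^\infty$ is spread evenly over cells of a higher order. Gibbs' inequality gives $\mathcal K(z)\ge \mathcal G_{\pi^\infty}(z,z,0)$. As $A$ is arbitrary, $\mathcal K\to\infty$. With Lemma 4.1, this yields $\min(\mathcal K(z),A)\ge c|z|_*^2$.

*Bounded signals.* Let $p_i(z)$ be the probability that $a\xi_0+b$ falls in cell $i$ of order $B$, and put $\mathcal K_B=\sum_ip_i\log(Bp_i)$. Then $\mathcal K_B\uparrow\mathcal K$ as $B$ runs through the powers of two. Moreover $\mathcal K_B(z)=\frac12z^\top J_Bz+o(|z|^2)$, where $J_B$ is the second moment of the conditional expectation of $s(\xi_0)$ given the cell. Thus $J_B\to J$.

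Use this expansion near $0$, monotonicity in $B$, and Dini's theorem away from $0$. We find $B\ge B_0$ such that $\mathcal K_B\ge(1-\varepsilon/2)\mathcal K$ on $\{|z|\le R+1\}$.

*Gluing.* Let $\chi$ be a smooth cut-off, equal to $1$ for $|z|\le R$ and to $0$ for $|z|\ge R+1$. Put $\pi^*=\chi p+(1-\chi)\pi^\infty$. By concavity of the logarithm,
$$\mathcal G_{\pi^*}(z,z,0)\ge(1-\varepsilon/2)\min(\mathcal K(z),A).$$
The map $\pi^*$ is $C^1$, bounded away from zero, and unchanged by truncation to a large square. Polynomial approximation in $C^1$ gives, for any small $\delta>0$, a betting function $\pi$ with $|\pi(z)-\pi^*(z)|\le\delta|z|_*$. The vector $h=\pi(z')-\pi^*(z)$ then satisfies $\sum_ih_i=0$ and $|h|\le\delta|z|_*+C|z-z'|_*$. The constants below do not depend on $\delta$.

Suppose that $|z|\le R+1$. Then
$$\sum_ip_i\log(1+h_i/\pi_i^*)\ge\sum_i(p_i/\pi_i^*-1)h_i-C|h|^2\ge-C(|z|_*+|h|)|h| .$$
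The variable $a\xi_0+b$ is within $w$ of a cell boundary with probability at most $Cw$. Also $|\log B\pi_i(z')|\le C|z'|_*$. So the minimum over cells costs at most $Cw|z'|_*$. Taking $\delta$ small and applying Young's inequality to the cross terms gives the claim.

Suppose that $|z|>R+1$. If $w\le r_0$, then (6) gives $\mathcal G_\pi\ge A+1-C|h|$, which suffices. If $w>r_0$, the claim holds for large $C$ because $\mathcal G_\pi$ is bounded. ∎

Write $F^{-1}(u)=\max\{x:F(x)\le u\}$.

**Lemma 4.3.** *Assume **G** and **E**, and fix a dyadic $u$. With probability tending to one, uniformly over $(\vartheta,F)\in\mathcal C_k$,*
$$\sum_{k/2<t\le k}\rho_t^u(\vartheta,F^{-1}(u))^2=O^*(1).$$

**Proof.** Let $v\in\mathcal V_k$ be associated with $(\vartheta,F^{-1}(u))$. The indicator in (2) is $\iota_t=\mathbf 1\{\xi_t\le x_u+\bar\rho_t\}$, where $\bar\rho_t$ is $\rho_t^u$ before truncation. Put
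$$\iota'_t=\mathbf 1\{\xi_t\le x_u+v_t-\varsigma_t\operatorname{sgn}v_t\}.$$
On the event in **E**, $v_t\iota_t\ge v_t\iota'_t$ whenever $\varsigma_t\le1$. Hence $v_t\iota_t\ge v_t\iota_t'-\varsigma_t^2$ for all $t$.

The density $g$ is bounded, and bounded below on $[x_u-1,x_u+1]$. Therefore
$$E[v_t(\iota_t'-u)\mid\mathcal F_{t-1}]\ge cv_t^2-C\varsigma_t^2 .$$
The variables $\iota'_t$ depend on the pair only through $v$. Apply (5) to $-v$ with $\lambda=1/\log k$, take a union bound over $\mathcal V_k$, and compare with (2). With probability tending to one,
$$(c-2/\log k)\sum v_t^2\le2\beta_k\log k+C\sum\varsigma_t^2=O^*(1).$$
Finally, $|\rho^u_t|\le|v_t|+\varsigma_t$. ∎

**Proof of Theorem 3.1.** Let $G$ be the noise distribution function. Under $P_\infty$, the variables $G(e_t(\vartheta_0))$ are i.i.d. uniform. By (5), the pair $(\vartheta_0,G)$ ever fails with probability at most $\sum_{n\ge3}\alpha/(2n^2)<\alpha/2$.

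If it never fails, $E_t(\mathfrak b)$ is at most the return evaluated at $(\vartheta_0,G)$, whose conditional mean is $\sum_i\pi_i=1$. Substitute these returns in $\widehat S_t$ and add $\sum_{s\ge t}\mu(s)$. The result is a non-negative martingale of mean one. By Ville's inequality, it reaches $2/\alpha$ with probability at most $\alpha/2$. ∎

**Proof of Theorem 3.2.** We may assume that $\varepsilon<1$. Put $L=\log(k/N_k)$, so that $L\ge c\log k$. Let $s$ be the first multiple of $2^{\lfloor\log_2N_k\rfloor}$ that is at least $k$. Then $s<k+N_k$.

Take $\pi$ from Lemma 4.2 with $\varepsilon/4$ in place of $\varepsilon$. Let $\mathfrak b=(\pi,m_k,\theta_k',\theta_k'')$ and $z_t'=z_t(\theta_k',\theta_k'')$. Then
$$\log\big(\mu(s)\nu(\mathfrak b)\big)\ge-L-o(\log k). \tag{7}$$

For $t>k$ we have $\mathcal C_{t-1}\subset\mathcal C_k$. By Lemma 4.3, for a suitable $c_0$ and with probability tending to one, the quantiles of every pair in $\mathcal C_k$ satisfy (1). If $w_t<1$, such a pair selects a cell within distance $w_t$ of $e_t(\vartheta_0)$. Hence $\log E_t(\mathfrak b)\ge Y_t$, where $Y_t$ is the minimum in the definition of $\mathcal G_\pi(z_t,z_t',w_t)$, evaluated at $\xi_t$.

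Let $\varrho$ be the first time at which $\sum_{t=s+1}^{\varrho}\min(\mathcal K(z_t),A)\ge(1+\varepsilon)L$. On $\{\varrho\le k+D_k\}$, Lemma 4.2, **R** and **A** give
$$\sum_{t=s+1}^\varrho E[Y_t\mid\mathcal F_{t-1}]\ge(1+\varepsilon/2)L-o_P(\log k).$$
Moreover,
$$Y_t^2\le C|z_t'|_*^2\le C\min(\mathcal K(z_t),A)+C|z_t-z'_t|_*^2 .$$
Outside a negligible event, the conditional variances up to $\varrho\wedge(k+D_k)$ thus sum to at most $C\log k$. By (4), the martingale part of $\sum Y_t$ is $o_P(\log k)$. Together with (7), this gives $\widehat S_\varrho\ge2/\alpha$ on $\{\varrho\le k+D_k\}$, outside a negligible event. Every $D$ in the statement satisfies $\varrho\le k+D$. ∎

**Proof of Theorem 3.3.** Put $L=\log(k/D_k)\ge c\log k$. The log-likelihood ratio of $P_k$ to $P_\infty$ on $\mathcal F_t$ is $\Lambda_t=\sum_{k<s\le t}\ell(z_s,\xi_s)$. Consider the times $t\le k+D_k$ with $I_k(t-k)\le(1-\varepsilon)L$, and split the sum at a level $A\ge1$.

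The set $\{\mathcal K\le A\}$ is compact. By Lemma 4.1 and (4), the centred terms with $\mathcal K(z_s)\le A$ contribute $o_P(\log k)$, uniformly over these times.

The other terms satisfy $E[\ell^+\mid\mathcal F_{s-1}]\le\mathcal K(z_s)+1\le2\mathcal K(z_s)$. Stop their sum just before its compensator exceeds $\delta\log k$, and apply Markov's inequality. By **L**, they contribute more than $\varepsilon L/4$ with arbitrarily small probability, if $\delta$ is small and then $A$ is large.

It remains to treat the event $\{k<\tau'\le k+D_k,\ \Lambda_{\tau'}\le(1-\varepsilon/2)L\}$. By a change of measure, its $P_k$-probability is at most
$$(k/D_k)^{1-\varepsilon/2}P_\infty(k<\tau'\le k+D_k)\le k^{1-c\varepsilon/2}E_\infty\Big[\frac{\mathbf 1_{\{k<\tau'<\infty\}}}{\tau'-k}\Big].$$
The sum over $n<k\le2n$ is $O(n^{1-c\varepsilon/2}\log n)=o(n)$. ∎

**Proof of Corollary 3.1.** Fix $\varepsilon\in(0,1)$ and take $N_k=\lceil\varepsilon T_k/2\rceil$. Both $\log(k/N_k)$ and $\log(k/D_k)$ are equivalent to $\log(k/T_k)$.

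The information between $k+N_k$ and $k+(1+\varepsilon)T_k$ is $(1+\varepsilon/2+o_P(1))\log(k/T_k)$. By **L**, capping its terms at a large $A$ removes less than $(\varepsilon/4)\log(k/T_k)$, with probability arbitrarily close to one. Theorem 3.2 gives the upper bound. The lower bound follows from Theorem 3.3 and the hypothesis with $x=1-\varepsilon$. ∎

### 4.2 Long-memory ARCH processes

In this subsection, **G** and **LM** are in force. Write $\eta_t=\xi_t^2$ and
$$h_t(\vartheta)=(M^t_\vartheta)^2=c_t(\vartheta)+\kappa S_t(\zeta),$$
where
$$c_t(\vartheta)=\omega+\kappa\sum_{i\ge0}\psi_{t+i}(\zeta)y_i^2,\qquad S_t(\zeta)=\sum_{j<t}\psi_j(\zeta)X_{t-j}^2 .$$
We abbreviate $h_t=h_t(\vartheta_0)$. For fixed $\vartheta$, $c_t(\vartheta)\to\omega$. By **LM**(a), for all data and all $\vartheta$,
$$h_{t+i}(\vartheta)\ge c(1+i)^{-1-d(\zeta)}h_t(\vartheta),\qquad h_{t+1}(\vartheta)\le C\big(h_t(\vartheta)+X_t^2\big), \tag{8}$$
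$$|c_t(\vartheta)/c_s(\vartheta)-1|\le C\big(|t-s|/k+k^{-1/2}\big)\qquad(k/2\le s,t\le2k). \tag{9}$$

The first lemma replaces ergodicity. It shows that fresh noise reveals the first coefficients from every state.

**Lemma 4.4.** *Suppose that the data follow $\vartheta$ on an interval of $n$ time points. Let $h'_t=c'_t+\sum_{j<t}\psi'_jX^2_{t-j}$ have non-random coefficients, and put $\gamma=\max_{j\le j_0}|\psi_j'-\kappa\psi_j(\zeta)|$. With probability at least $1-Ce^{-cn}$, at least $cn$ points of the interval satisfy $|h_t'/h_t(\vartheta)-1|\ge c\gamma$. The constants depend neither on $h'$ nor on the interval.*

**Proof.** Condition on $\mathcal F_{s-1}$, fix $\eta_{s+1},\dots,\eta_{s+j_0}\in[0,1]$, and let $\eta_s$ vary in $[0,1]$. By (8), $h_{s+j}(\vartheta)\le Ch_s(\vartheta)$ for $j\le j_0$. Each $X_{s+i}^2$ is affine in $\eta_s$ with slope $m_ih_s(\vartheta)$, where $m_0=1$ and $0\le m_i\le C$. So $h'_{s+j}-h_{s+j}(\vartheta)$ has slope
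$$h_s(\vartheta)\sum_{i=1}^j\big(\psi_i'-\kappa\psi_i(\zeta)\big)m_{j-i}.$$
This triangular system has a bounded inverse. Hence, for some $j\le j_0$, the slope is at least $c\gamma h_s(\vartheta)$ in absolute value.

For this $j$, the required inequality holds at time $s+j$ either for all $\eta_s\in[0,1/3]$ or for all $\eta_s\in[2/3,1]$. Since $g>0$, each block of $j_0+1$ points contains a suitable time with conditional probability at least $c$. Azuma's inequality over disjoint blocks concludes the proof. ∎

**Lemma 4.5.** *There are lists $\mathcal V_k$, depending only on the family, for which **E** holds. Moreover, with probability tending to one, the following holds for all $m\in[\sqrt k,k/2]$, $N\ge k^{1/5}$ and $\bar h>0$. If $h_s\le\bar h$ for at least $N$ indices $s\in(k-m,k]$, then the variables $w_t$ of Assumption **R** satisfy*
$$w_t\le O^*(k^{-1/2})+\frac{O^*(\bar hN^{-1/2})+Cm/k}{h_t}\qquad(k<t\le k+m).$$

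**Proof.** *Step 1: the lists.* Write $Q_t=x^2h_t(\vartheta)$. For $k/2<t\le k$, **LM**(a) gives
$$Q_t=\omega'+\big(1+O(k^{-1/2})\big)\tilde r(t)+\kappa'S_t(\zeta),$$
with $\omega'=x^2\omega$, $\kappa'=x^2\kappa$ and $\tilde r(t)=\kappa'c(\zeta)\sum_i(t+i)^{-1-d(\zeta)}y_i^2$.

On the complex disc $|t-k|<3k/4$, the function $\tilde r$ is holomorphic and bounded by $C\tilde r(k)$. Truncate its Taylor series at degree $O(\log k)$ and round the coefficients. On $(k/2,k]$ we obtain
$$\tilde r(t)=\tilde r(k)\,\Pi(t)\,(1+O(1/k)),$$
where $\Pi$ belongs to a fixed list of $e^{O(\log^2k)}$ polynomials with values in $[1/2,C]$.

Next round $\zeta$ on a $k^{-1}$-net. Round the logarithms of $\omega'$, $\tilde r(k)$ and $\kappa'$ to the nearest point of $k^{-1}\mathbb Z\cap[-k^3,k^3]$. This produces a list of $e^{O(\log^2k)}$ positive observable sequences $\tilde Q$. Let $\mathcal V_k$ consist of the sequences
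$$\big[\pm(\tilde Q_t/\tilde Q'_t)^{1/2}-x'\big]_1,$$
with $\tilde Q,\tilde Q'$ in this list and $x'\in k^{-1}\mathbb Z\cap[-k,k]$.

By (8) and $E\log(1+\eta_0)<\infty$, the event $\{|X_1|\ge e^{-k},\ \max_{t\le k}h_t\le e^{k^2}\}$ has probability tending to one. On it there are two cases.

- If one of the three logarithms exceeds $k^3$, then $Q_t$ and its rounding both exceed $e^kh_t$.
- Otherwise $|\tilde Q_t-Q_t|\le Ck^{-1/2}Q_t+e^{-k}h_t$, by **LM**(b).

Take for $\tilde Q'$ the rounding of $(h_t)$, and for $x'$ that of $x_u$. Then **E** holds with $\varsigma_t=Ck^{-1/2}$.

*Step 2: the lag coefficients.* Fix a level $u=i/B$ with $x_u\ne0$. For large $k$, (1) forces $x=x^{(i)}$ to have the sign of $x_u$. For such $x$, put
$$\lambda=x^2/x_u^2,\qquad\delta_t=\lambda h_t(\vartheta)/h_t-1 .$$
Then $|\rho^u_t|$ and $|\delta_t|_*$ are comparable. Let $\gamma=\max_{j\le j_0}|\lambda\kappa\psi_j(\zeta)-\kappa_0\psi_j(\zeta_0)|$.

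Among the pairs $(\vartheta,x)$ of this sign that are mapped to a given $v\in\mathcal V_k$, select one for which $|\gamma|_*$ is at least half of its supremum. Apply Lemma 4.4 on $(k/2,k]$ to the selected pairs, with a union bound. Every other pair has $\rho^u_t$ within $Ck^{-1/2}$ of that of its representative. So, with probability tending to one, all pairs satisfy
$$\sum_{k/2<t\le k}(\rho_t^u)^2\ge ck|\gamma|_*^2-C .$$
Thus (1) implies $\gamma=O^*(k^{-1/2})$. By **LM**(c) and (b),
$$\lambda\kappa\psi_j(\zeta)=\kappa_0\psi_j(\zeta_0)\big(1+O^*(k^{-1/2})\big)\qquad(j\le2k).$$
Consequently, for $t\le2k$ and whatever the data after time $k$,
$$\delta_t=r_t/h_t+O^*(k^{-1/2}),\qquad r_t=\lambda c_t(\vartheta)-c_t(\vartheta_0).$$

*Step 3: the intercept.* By (1), one of the $N$ given indices $s$ has $|\delta_s|=O^*(N^{-1/2})$. Hence $|r_s|=O^*(\bar hN^{-1/2})$. By (9) and the boundedness of $c_t(\vartheta_0)$,
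$$|r_t-r_s|\le C(m/k)(|r_s|+1)\qquad(k<t\le k+m).$$
This proves the bound at the levels with $x_u\ne0$.

At most one level has $x_u=0$. Take $\lambda$ and $\delta_t$ from another level of the same tuple, so that $\rho^u_t=[x\lambda^{-1/2}(1+\delta_t)^{1/2}]_1$. All but $O^*(1)$ indices $s\in(k/2,k]$ have $|\delta_s|\le1/2$. Therefore (1) gives $x\lambda^{-1/2}=O^*(k^{-1/2})$, and $|\rho_t^u|\le|\delta_t|_*+O^*(k^{-1/2})$. ∎

**Proof of Theorem 3.4.** We first verify **A** and **R** for every $\theta_1$ and every horizon $D_k=O(\log k)$.

Choose $\theta_k',\theta_k''$ within $(\log k)^{-2}$ of $\theta_0,\theta_1$, with $m_k=O(\log\log k)$. By **LM**(b) and $c_t(\vartheta_0)\to\omega_0$, we have $h_t((\theta'_k,0))/h_t\to1$, uniformly over the data and $k<t\le2k$. The same holds for $\theta''_k$ and $\vartheta_1$. This proves **A**.

For $n<k\le2n$, put $m=\lceil\sqrt{2n}\rceil$ and $N=\lceil n^{1/4}\rceil$. Call $k$ *bad* if fewer than $N$ indices $s\in(k-m,k]$ satisfy $h_s\le2h_k$. If $k$ is not bad, Lemma 4.5 and (8) give $w_t=O^*(k^{-1/8})$ on the window. It therefore suffices to show that every path has $o(n)$ bad times.

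Split $(n,2n]$ into blocks of length at most $m$. For $k$ beyond the first $N$ indices of a block, let $h^*_k$ be the $N$-th smallest earlier value of $h$ in the block. This sequence is non-increasing, and a bad $k$ has $h_k<h_k^*/2$. So $h^*$ is at least halved after every $N$ bad times.

The initial value of $h^*$ is $h_{s_0}$, for one of the first $N$ indices $s_0$. By (8), all later values of $h$ in the block are at least $n^{-C}h_{s_0}$. Each block thus has $O(N\log n)$ bad times, and the total is $O(n^{3/4}\log n)$. The event that $k$ is bad has the same probability under $P_k$ and $P_\infty$. Hence **R** holds.

Now let $(\kappa_1,\zeta_1)\ne(\kappa_0,\zeta_0)$. Apply Lemma 4.4 after the change, with $\vartheta=\vartheta_1$ and $h'=h$. By **LM**(c), $\gamma>0$. Fix $\varepsilon>0$ and divide the window into intervals of length $\lceil\varepsilon\log k\rceil$. With probability tending to one, each of them satisfies
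$$\sum\min(\mathcal K(z_t),1)\ge c\varepsilon\log k,$$
where $c$ does not depend on $\varepsilon$ or $D_k$. Theorem 3.2 with $N_k=1$ gives the bound $C\log k$.

If $d(\zeta_1)=d(\zeta_0)$, the signals are bounded by **LM**(a). Thus **L** holds, and $c\log k\le T_k\le C\log k$ with probability tending to one. By the last display, $I_k$ passes from $(1-\varepsilon)\log k$ to $(1+\varepsilon)\log k$ within $C\varepsilon\log k$ steps. Since $\log(k/D_k)\sim\log k$, Theorems 3.2 and 3.3 complete the proof. ∎

We turn to changes of the intercept. Extend the noise to $\mathbb Z$ and define
$$Y_{s,s}=1,\qquad Y_{s,t}=\sum_{s\le i<t}\kappa_0\psi_{t-i}(\zeta_0)\eta_iY_{s,i},\qquad Z_t^{(n)}=\sum_{0\le i<n}Y_{t-i,t}.$$
Under $P_k$, the true squared volatility is
$$\sigma_t^2=\sum_{s=1}^t\bar c_sY_{s,t},$$
where $\bar c_s=c_s(\vartheta_0)$ for $s\le k$ and $\bar c_s=c_s(\vartheta_1)$ for $s>k$. After the change, $\sigma_t^2\ge\omega_1$ and $\log a_t=-\frac12\log(1-\Delta/\sigma_t^2)$. So the signals are bounded and $\mathcal K(z_t)\le C\sigma_t^{-4}$.

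For FIGARCH, write $(1-x)^{-d}=\sum_j\varphi_jx^j$. Then
$$\varphi_j\sim \frac{j^{d-1}}{\Gamma(d)},\qquad \Phi_n:=\sum_{j<n}\varphi_j\sim \frac{n^d}{\Gamma(1+d)} .$$
The left side of (3) equals $\Upsilon=\operatorname{Var}(\eta_0)\sum_{j\ge1}\varphi_j^2$. Under (3), the orthogonal series
$$W_t=1+\sum_{l\ge1}\ \sum_{t>s_1>\dots>s_l}\varphi_{t-s_1}\varphi_{s_1-s_2}\cdots\varphi_{s_{l-1}-s_l}\prod_{i=1}^l(\eta_{s_i}-1) \tag{10}$$
converges in $L^2$, since its $l$-th term has variance $\Upsilon^l$. It defines a stationary ergodic process.

**Lemma 4.6.** *In the setting of Theorem 3.5(ii), let $Z_n=Z_n^{(n)}$. Then $Z_n/\Phi_n-W_n\to0$ in $L^2$, and $\sup_nE(\Phi_n/Z_n)^q<\infty$ for every $q>0$.*

**Proof.** We have $EY_{s,t}=\varphi_{t-s}$. Expand each $\eta_s$ as $1+(\eta_s-1)$ in the sum over paths defining $Y$. Then $Z_t$ is the series (10) with constant term $\Phi_t$ and with each other term multiplied by $\Phi_{s_l}\mathbf 1_{\{s_l\ge1\}}$. Since $\Phi_{n-j}/\Phi_n\le1$ and tends to $1$ for fixed $j$, dominated convergence gives the first claim.

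For $m\le n/2$, put $V=(m\Phi_n)^{-1}\sum_{0\le j<m}Z_{n-j}$. Then $EV\ge c_1>0$. In the orthogonal expansion of $V$, the coefficient of $\prod_i(\eta_{s_i}-1)$ is non-negative and at most $\bar\varphi_{s_1}\varphi_{s_1-s_2}\cdots\varphi_{s_{l-1}-s_l}$, where
$$\bar\varphi_s=\frac1m\sum_{0\le j<m\wedge(n-s)}\varphi_{n-j-s}\le C\max(m,n-s)^{d-1}.$$
Hence $\sum_s\bar\varphi_s^2\le Cm^{2d-1}$. Put $V_s=\eta_s\,\partial V/\partial\eta_s$. By orthogonality,
$$\operatorname{Var}V+\sum_sEV_s^2\le Cm^{2d-1}\sum_{l\ge1}l\,\Upsilon^{l-1}\le Cm^{2d-1}.$$
For large $m$ and a large constant $C_1$, the event $\mathcal B=\{V\ge c_1/2,\ \sum_sV_s^2\le C_1m^{2d-1}\}$ has probability at least $1/2$.

Talagrand's inequality [22] states that, for a product measure and a measurable set $\mathcal A$,
$$P(\mathcal A)\,P\big(d_T(\cdot,\mathcal A)\ge x\big)\le e^{-x^2/4},\qquad d_T(\eta,\mathcal A)=\sup_{\|\lambda\|_2\le1}\ \inf_{\eta'\in\mathcal A}\sum_s|\lambda_s|\mathbf 1_{\{\eta_s\ne\eta'_s\}}.$$
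Take $\mathcal A=\{V\le c_1/4\}$. The function $V$ is a sum of square-free monomials in $\eta$ with non-negative coefficients. Keeping only the monomials that avoid the modified coordinates, we get
$$V(\eta')\ge V(\eta)-\sum_{s:\eta_s'\ne\eta_s}V_s(\eta).$$
Thus $d_T(\cdot,\mathcal A)\ge cm^{1/2-d}$ on $\mathcal B$.

By (8), $Z_n/\Phi_n\ge cm^{-1-d}V$. For some $m_0$ it follows that
$$P\big(Z_n/\Phi_n\le cm^{-1-d}\big)\le2e^{-cm^{1-2d}}\qquad(m_0\le m\le n/2).$$
Since $Z_n/\Phi_n\ge1/\Phi_n\ge cn^{-d}$ always, all negative moments are bounded. ∎

**Proof of Theorem 3.5.** *(i)* Iterating the equation shows that a stationary squared volatility is at least $\omega_0Z_t^{(n)}$ for all $n$. Hence $Z_t^{(\infty)}<\infty$ and $\tilde\sigma_t^2=\omega_1Z_t^{(\infty)}$. For $t>k$,
$$|\sigma_t^2-\tilde\sigma_t^2|\le C\big(Z_t^{(\infty)}-Z_t^{(t-k)}\big)+o(1)Z_t^{(\infty)} .$$
This tends to zero in probability as $k$ and $t-k$ tend to infinity. The variable $\mathcal K(z_t)$ is a bounded continuous function of $\sigma_t^2$. By the ergodic theorem, $I_k(D)/D\to I$ in $L^1$ as $k,D\to\infty$. Assumptions **R** and **A** were verified above for logarithmic horizons, so Corollary 3.1 applies.

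*(ii)* By Lemma 4.6 and Fatou's lemma, $W_0$ has all negative moments. Let $D_k=\lceil2T_k\rceil$. We have $\sigma_t^2\ge\min(\omega_0,\omega_1)Z_t$ and, uniformly for $k<t\le k+D_k$,
$$E|\sigma_t^2-\omega_0Z_t|\le\sum_{s\le k}|\bar c_s-\omega_0|\varphi_{t-s}+C\Phi_{D_k}=o(\Phi_k).$$
By Lemma 4.6, $\Phi_k^2\sigma_t^{-4}$ is uniformly integrable, and $\Phi_k^2\sigma_t^{-4}-(\omega_0W_t)^{-2}\to0$ in $L^1$, uniformly on the window.

Lemma 4.1 gives $\mathcal K(z_t)\sim\mathcal J\Delta^2/(8\sigma_t^4)$ as $\sigma_t\to\infty$. By the ergodic theorem, for $x\in(0,2]$,
$$I_k(xT_k)=(1+o_P(1))\,xT_k\,\frac{\mathcal J\Delta^2E[W_0^{-2}]}{8\omega_0^2\Phi_k^2}=(x+o_P(1))(1-2d)\log k .$$
Also $(1-2d)\log k\sim\log(k/T_k)$. On the window, $h_t=\sigma_t^2-\Delta$ is comparable to $\sigma_t^2$. So $\sum h_t^{-2}$ and $\sum|z_t|^2$, taken over the window, have expectation $O(\log k)$.

For **A**, choose $\theta_k',\theta_k''$ as before, with the same $(\kappa,\zeta)$ coordinates. Then $z_t(\theta_k',\theta_k'')=(1+o(1))z_t$ uniformly, which suffices.

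For **R**, fix $0<\varepsilon<(1-2d)/4$, and put $m=\lceil k^{1-\varepsilon}\rceil$ and $\bar h=k^{d+\varepsilon}$. For large $k$, $m\geq D_k$. Since $Eh_s\le Ck^d$ for $s\le k$, at least $m/2$ indices of $(k-m,k]$ satisfy $h_s\le\bar h$, with probability tending to one. Lemma 4.5 then gives
$$w_t\le O^*(k^{-1/2})+o(1)/h_t .$$
Hence $\sum w_t^2=o_P(\log k)$, and Corollary 3.1 applies.

*(iii)* We have $\sigma_{t+1}^2\ge\kappa_0\psi_1(\zeta_0)\eta_t\sigma_t^2$. By the law of large numbers, $\sigma_t^2$ has an exponentially growing lower bound that does not depend on $k$. So $\sum_{t>k}\mathcal K(z_t)\to0$ in $P_k$-probability. Lemma 4.1 and (4) give $P_k(\sup_t\Lambda_t>1)\to0$. Therefore
$$P_k(k<\tau'<\infty)\le e\,P_\infty(k<\tau'<\infty)+o(1)\to0 .$$
∎

### 4.3 Contracting causal processes

**Proof of Corollary 3.2.** At time $t$, any admissible presample changes $f$ and $M$ by $O(t^{-1/2})$. Let $X^{(0)}$ and $X^{(1)}$ be the stationary ergodic solutions for $\theta_0$ and $\theta_1$, driven by the same noise. Under **C** they exist and have four moments [7].

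The contraction bounds $\|X_t\|_4$ uniformly in $t$ and $k$. Let $d_t$ be the $L^{4/r}$ distance between $X_t^r$ and $(X_t^{(0)})^r$. For $t\le k$,
$$d_t\le\sum_{j<t}\alpha_jd_{t-j}+o(1),\qquad\sum_j\alpha_j<1,$$
so $d_t\to0$. The same argument shows that $X_t^r$ approaches $(X_t^{(1)})^r$ as $t-k\to\infty$, uniformly in $k$.

The envelope $L_t=1+\sum_{j<t}j^{-q}|X_{t-j}|^r$ is bounded in $L^{4/r}$. Up to a constant, it dominates $f$, $M$ and their gradients in $\theta$.

*Assumption L and the information.* By **G**, $|\log g(x)|\le C(1+|x|)^p$. Hence
$$\mathcal K(z_t)\le C(1+|\log a_t|+a_t^p+|b_t|^p)\le CL_t^{2/r},$$
which is bounded in $L^2$. This gives **L**. With the ergodic theorem, it also gives $I_k(D)/D\to I$ in $L^1$.

*Assumption A.* Take $\theta_k',\theta_k''$ within $1/\log k$ of $\theta_0,\theta_1$. The error on $z_t$ is then at most $CL_t^2/\log k$, which suffices.

*Assumption E.* Let $\mathcal V_k$ contain the sequences obtained from the formula for $\rho^u_t$ with zero presamples. Let both parameters range over a $k^{-3}$-net, and both quantiles over $k^{-3}\mathbb Z\cap[-k^2,k^2]$. With probability tending to one, $\max_{t\le k}L_t\le k$. If $|x|>CL_t$, then $\rho_t^u$ and its rounding are equal, and equal to $\pm1$. Otherwise they differ by at most $\varsigma_t=Ck^{-1/2}L_t$. Finally, $E\sum\varsigma_t^2=O(1)$.

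*Assumption R.* With probability tending to one, (1) confines $x$ to a bounded set. On this set, the averages of $(\rho^u_t)^2$ over $(k/2,k]$ converge uniformly in probability to their continuous stationary mean. This follows from the ergodic theorem and the Lipschitz bound $CL_t$. So the pairs $(\theta,x)$ allowed by (1) approach the compact set on which
$$f_\theta+xM_\theta=f_{\theta_0}+x_uM_{\theta_0}$$
almost surely under the law of $X^{(0)}$.

Since $g>0$, any $N$ consecutive values have full support given the earlier past. By continuity, the identity therefore holds for arbitrary values of the first $N$ arguments. Letting $N\to\infty$ and using the Lipschitz bounds, it holds for all finitely supported pasts. Thus $w_t\le o_P(1)L_t$ uniformly on the window, and **R** follows. Corollary 3.1 completes the proof. ∎
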